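# Branching Cascade Optimization for Inverse Problems with Jumps and Degenerate Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang, Zhang and Lei proved that slowly raising the weight of a generative prior finds the global maximum a posteriori (MAP) estimate. Their theorem needs a unique minimizer that moves along a Lipschitz path and satisfies a uniform local error bound. We prove the same conclusion under strictly weaker hypotheses. The minimizer may jump over low barriers, and the error bound may fail wherever the Hessian varies slowly. The number of oracle calls is polynomial in a packing number of near-optimal points, which we call the width, and has no explicit dependence on the dimension. The original hypotheses give width one. An instance-wise lower bound shows that a polynomial dependence on the width is necessary. We also bound the width under Gaussian noise. For denoising in dimension $n$ with a $\rho$-Lipschitz Hessian and residuals of the order of the noise, jumps of length $\ell\lesssim1/\rho$ cost a factor $\exp(O(n\rho\ell))$. This bound on the width is sharp in the order of its exponent.

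## 1 Introduction

In an inverse problem one observes $y=f(x^\circ)+e$, where $f$ is known and $e$ is noise, and estimates the signal $x^\circ\in\mathbb R^n$. Given a generative prior with density $p_G$, the MAP estimate at weight $\lambda$ is a global minimizer $\hat x(\lambda)$ of

$$\mathcal L(x;\lambda)=\|y-f(x)\|^2-\lambda\log p_G(x).\tag{1}$$

The cascade algorithm of Liu et al. (2022) starts from the solution at $\lambda=0$. It alternates gradient descent with small increases of $\lambda$ until it reaches a target $\Lambda$. Their Theorem 1, stated for denoising, says that the output is within $\varepsilon$ of $\hat x(\Lambda)$ if the following hold for all $\lambda\in[0,\Lambda]$.

- **(H1)** The gradient of $\mathcal L(\cdot;\lambda)$ is $L$-Lipschitz.
- **(H2)** $\|x-\hat x(\lambda)\|\le\sigma_0\|\nabla\mathcal L(x;\lambda)\|$ whenever $\|x-\hat x(\lambda)\|\le\delta_0$.
- **(H3)** $\hat x(\lambda)$ is unique and $C$-Lipschitz in $\lambda$.

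Hypothesis (H2) excludes degenerate minimizers and nearby local minima. Hypothesis (H3) excludes the event that one local minimum overtakes another. Both are basic features of nonconvex problems, which leads to two questions.

**Question 1.** Can a cascade reach the global minimizer through degenerate points and jumps, without searching all $n$ dimensions?

**Question 2.** What determines the cost of doing so, and how large is it for noisy data?

Our contributions are as follows.

- We give a deterministic *branching cascade* and prove that it finds the global minimizer under weaker hypotheses than (H1)–(H3). Its cost is polynomial in the width $W$ of the problem (Theorem 1).
- We prove an isolation inequality for arbitrary continuous priors. It bounds $W$ in Gaussian denoising and gives an explicit price for jumps (Theorem 2).
- We show that $\Omega(W)$ queries are necessary on each smooth instance. We also show that deleting our replacement for (H2) makes every instance exponentially hard (Theorem 3).

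Section 2 reviews earlier work, Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 gives two examples and Section 6 concludes. The proofs are in the appendix.

## 2 Related Works

### 2.1 Continuation with Nonconvex Losses

The closest work is Liu et al. (2022), which uses the MAP formulation of Whang et al. (2021). Its later version (Liu et al., 2023) allows other forward operators but keeps (H1)–(H3). Gargiani et al. (2020) analyze stochastic continuation under a local Polyak–Łojasiewicz condition. These methods follow a single iterate.

Keeping several iterates is an old idea. Dunlavy and O'Leary (2005) carry an ensemble of randomly perturbed local minimizers along a homotopy. Guddat et al. (1990) study path following with jumps between branches. The threshold algorithm of Schön et al. (1996) explores the region accessible below an energy level. Our algorithm draws on these ideas. What we add is a guarantee of global optimality, with upper and lower bounds in terms of the same quantity.

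### 2.2 Near-Optimal Sets and Isolation

Packing numbers of near-optimal sets are a standard measure of difficulty in global optimization (Munos, 2011). Bachoc et al. (2021) prove instance-dependent upper and lower bounds for certified Lipschitz optimization, with constants exponential in the dimension; see also Zhao (2026). Our refinement stage is a branch-and-bound step of this kind, and our lower bound uses the usual hidden-bump argument. Unlike those of Bachoc et al., our bounds count only points connected to the start, and their constants are absolute.

Random linear terms isolate the optimum of a discrete problem (Mulmuley et al., 1987; Beier and Vöcking, 2006). Chatterjee and Ray (2024) bound the metric entropy of near-optimal solutions in several random problems. Our isolation inequality adapts the weight-shifting idea of Ta-Shma (2015), using the parametrization of monotone maps due to Minty (1962).

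## 3 Methodology

### 3.1 Preliminaries

We consider any family $\mathcal L(x;\lambda)=g(x)+\lambda h(x)$ with $\lambda\in[0,\Lambda]$. In (1), $h=-\log p_G$ up to an additive constant. We suppose throughout that $\mathcal L(\cdot;0)$ and $\mathcal L(\cdot;\Lambda)$ tend to infinity with $\|x\|$, and that a global minimizer $x_0$ of $g$ is known.

In denoising, these requirements follow from (H1), with $x_0=y$ (Appendix A.2). Compressed sensing fits after exchanging the two terms of (1), provided $-\log p_G$ is coercive and a mode of the prior is known.

Balls $B(u,t)$ are closed and Euclidean. A set is *$t$-separated* if its distinct points are more than $t$ apart. We write $\operatorname{pack}(S,t)$ for the largest size of a $t$-separated subset of $S$. The optimal value and the *gap* are

$$v(\lambda)=\min_x\mathcal L(x;\lambda),\qquad\gamma(x,\lambda)=\mathcal L(x;\lambda)-v(\lambda).$$

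A continuous curve $(x(t),\lambda(t))$ is *admissible* if it starts at $(x_0,0)$ and $\lambda(t)$ is nondecreasing. The *valley* $\mathcal V(a)$ is the set of endpoints of admissible curves along which $\gamma\le a$.

The algorithm has parameters $L,\sigma,\delta>0$. By increasing $L$ we may assume $\kappa:=L\sigma\ge1$. Put

$$c=10^{-8},\qquad r=\frac{\delta}{10},\qquad\mu=\frac1{10\sigma},\qquad D=\frac{\delta^2}{\sigma},\qquad\Delta=cD=10^{-5}\mu r^2 .$$

At scale $j\ge0$ we use $\delta_j=2^{-j}\delta$, $r_j=2^{-j}r$, $D_j=4^{-j}D$ and $\Delta_j=4^{-j}\Delta$. The *width* at weight $\lambda$ and scale $j$ is

$$w(\lambda,j)=\operatorname{pack}\big(\{x:(x,\lambda)\in\mathcal V(D),\ \gamma(x,\lambda)\le D_j\},\ r_j/4\big).\tag{2}$$

An oracle call returns the value, gradient and Hessian of $\mathcal L(\cdot;\lambda)$ at one point. Where the Hessian does not exist, it may return any symmetric matrix. We use exact real arithmetic.

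### 3.2 Local Search

Algorithm 1 first tests whether the loss rises in the direction of least curvature. If it does, gradient descent suffices. Otherwise the algorithm places a grid on the flat directions only.

**Algorithm 1** $\operatorname{Search}(u,\lambda,j)$

1. Let $H$ be the matrix returned at $u$, and let $\nu$ be a unit eigenvector for its least eigenvalue.
2. If $\mathcal L(u+r_j\nu;\lambda)>\mathcal L(u;\lambda)+\mu r_j^2$, take $\lceil3200\kappa^2\rceil$ gradient steps of size $1/L$ from $u$, and **return** the last iterate.
3. Otherwise let $E$ be the span of the eigenvectors of $H$ with eigenvalue at most $\mu$, and let $k=\dim E$. Take a cubic lattice in $E$ with spacing $r_j/(8\sqrt k)$. Let $Z$ be its points of norm at most $17r_j/16$. If $k=0$, let $Z=\{0\}$.
4. For each $z\in Z$, compute a minimizer over $B(u+z,r_j/8)$ of
$$m(x)=\mathcal L(u;\lambda)+\langle\nabla\mathcal L(u;\lambda),x-u\rangle+\tfrac12(x-u)^\top H(x-u).$$
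**Return** these minimizers.

The problems in line 4 are standard trust-region subproblems (Moré and Sorensen, 1983). They require no oracle calls.

### 3.3 Branching Cascade Optimization

At each weight, Algorithm 2 grows a separated set of points until no new point of low loss appears. At the target weight it refines this set.

**Algorithm 2** Branching cascade

1. **Input:** $x_0,\Lambda,L,\sigma,\delta$, number of stages $N$, precision $\varepsilon$. Set $P_0=\{x_0\}$.
2. **For** $i=1,\dots,N$:
   - Set $\lambda_i=i\Lambda/N$, $P_i=\emptyset$ and $\mathcal C=\bigcup_{u\in P_{i-1}}\operatorname{Search}(u,\lambda_i,0)$.
   - Fix the threshold $\theta=\min_{q\in\mathcal C}\mathcal L(q;\lambda_i)+4\Delta$.
   - **While** some $q\in\mathcal C$ has $\mathcal L(q;\lambda_i)\le\theta$ and $\operatorname{dist}(q,P_i)>r/4$, add $q$ to $P_i$ and add $\operatorname{Search}(q,\lambda_i,0)$ to $\mathcal C$.
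3. Set $Q_0=P_N$ and $j=0$. **While** $r_j+\operatorname{diam}Q_j>\varepsilon$:
   - Set $\mathcal C=\bigcup_{u\in Q_j}\operatorname{Search}(u,\Lambda,j)$.
   - Discard the points whose loss exceeds the least loss in $\mathcal C$ by more than $2\Delta_j$.
   - Let $Q_{j+1}$ be a maximal $r_j/4$-separated subset of the rest, and increase $j$ by one.
4. **Return** any point of $Q_j$.

## 4 Theoretical Analysis

**Assumption 1** (smoothness). Hypothesis (H1) holds.

**Assumption 2** (local alternative). At each $(u,\lambda)\in\mathcal V(D)$, at least one of the following holds.

- (a) There is a point $\bar x$ such that $\|x-\bar x\|\le\sigma\|\nabla\mathcal L(x;\lambda)\|$ for all $x\in B(u,\delta)$.
- (b) $\mathcal L(\cdot;\lambda)$ is $C^2$ on $B(u,\delta)$, and $\|\nabla^2\mathcal L(x;\lambda)-\nabla^2\mathcal L(u;\lambda)\|\le c/\sigma$ there.

**Assumption 3** (low barrier). Some global minimizer $\hat x$ of $\mathcal L(\cdot;\Lambda)$ satisfies $(\hat x,\Lambda)\in\mathcal V(\Delta)$.

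The algorithm is not told which alternative holds. Alternative (b) is only a regularity condition: it permits singular Hessians, saddle points and spurious local minima.

We choose $N$ so that

$$\gamma(x,\lambda')\le\gamma(x,\lambda)+\Delta\quad\text{whenever }(x,\lambda)\in\mathcal V(D)\text{ and }\lambda\le\lambda'\le\min\{\Lambda,\lambda+\Lambda/N\}.\tag{3}$$

Call $R$ a *confining radius* if $B(x_0,R)$ contains every point that has gap at most $D$ for some $\lambda$. Such a radius always exists.

**Remark 1.** Let Assumption 1 hold.

(i) Condition (3) holds if $N\ge4LR^2/\Delta$ for a confining radius $R$.

(ii) Hypotheses (H2) and (H3) imply Assumptions 2 and 3 with $\sigma=10^5\sigma_0$ and $\delta=\delta_0/2$. All widths then equal one, and (3) holds with $N=O(\kappa(1+C\Lambda/\delta))$.

(iii) If $g$ and $h$ are $C^2$, then for every $\sigma$, alternative (b) holds throughout $\mathcal V(D)$ once $\delta$ is small enough. If the Hessians of the losses are $\rho$-Lipschitz, $\delta\le c/(\rho\sigma)$ suffices.

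(iv) Suppose (b) holds throughout $\mathcal V(D)$, and for each $\lambda$ the set of global minimizers has diameter at most $\delta/2$. Then Assumption 3 holds. Thus any number of jumps of length at most $\delta/2$ is allowed.

Our main result is the following.

**Theorem 1.** *Let Assumptions 1–3 and condition (3) hold, and let $\varepsilon>0$.*

*(i) Each set $Q_j$ computed by Algorithm 2 contains a point within $r_j$ of $\hat x$, and all its points have gap at most $16\Delta_j$ at $\Lambda$.*

*(ii) If the algorithm halts, its output is within $\varepsilon$ of $\hat x$. It halts whenever $\hat x$ is the only global minimizer at $\Lambda$.*

*(iii) The number of oracle calls needed to compute $Q_J$ is*

$$O\big((N+J)\,W\,(\kappa^2+W)\big),\qquad W=\max\Big\{\max_{1\le i\le N}w(\lambda_i,0),\ \max_{0\le j\le J}w(\Lambda,j)\Big\},$$

*with an absolute implied constant.*

By Remark 1(ii), Theorem 1 recovers the guarantee of Liu et al. under (H1)–(H3), with

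$$O\big(\kappa^3(1+C\Lambda/\delta)+\kappa^2\log(2+\delta/\varepsilon)\big)$$

calls. No second derivatives are needed in that case, since under (a) the proof works for any matrix $H$.

The proof rests on two facts. First, a local search approximates every near-optimal point within distance $r$ to accuracy $r/4$. A connected curve of near-optimal points therefore cannot escape from the growing set $P_i$. Second, flat directions at a near-optimal point span a whole ball of near-optimal points. A large grid is therefore built only when the width is at least as large.

We next bound the width under Gaussian noise.

**Theorem 2.** *Consider denoising, with $g(x)=\|y-x\|^2$, $y=x^\circ+e$ and $e\sim\mathcal N(0,s^2I_n)$. Fix the prior and the parameters independently of $e$, with $\sigma\ge B\ge1$ and $\eta\in(0,1)$. Put $R=Bs\sqrt n$ and $N=\lceil4LR^2/\Delta\rceil$. With probability at least $1-\eta-e^{-n/2}$, the following implication holds.*

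*If Assumptions 1–3 hold for $y$ and $R$ is a confining radius, then Algorithm 2 halts within $J=O(\log(2+n\delta/(\eta\varepsilon)))$ refinement rounds. Its output is within $\varepsilon$ of $\hat x$, and*

$$W\le\Big(\frac{8(N+J+1)}{\eta}\Big)^2\exp\big(O(Bn/\sigma)\big).$$

A point of gap at most $D$ satisfies $\|x-y\|^2\le\Lambda(h(y)-\inf h)+D$, by comparison with the loss at $y$. Hence $B$ can be constant when $\Lambda=O(s^2)$, $h(y)-\inf h=O(n)$ and $D=O(s^2n)$.

Suppose in particular that the Hessians are $\rho$-Lipschitz and that each set of global minimizers has diameter at most $\ell$, where $0<\ell\le c/(2B\rho)$. Take $\delta=2\ell$ and $\sigma=c/(2\rho\ell)$. Assumptions 2 and 3 then follow from Remark 1, and Theorems 1 and 2 bound the cost by

$$\operatorname{poly}\Big(n,\ \frac{L}{\rho\ell},\ \frac R\ell,\ \frac1\eta,\ \log\big(2+\tfrac\ell\varepsilon\big)\Big)\cdot\exp\big(O(Bn\rho\ell)\big).\tag{4}$$

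No error bound or growth condition is used here. For constant $B$, the last factor is polynomial when $\rho\ell=O(n^{-1}\log n)$ and subexponential when $\rho\ell=o(1)$.

The last theorem shows that neither the dependence on the width nor Assumption 2 can be removed. Its algorithms know $g$ and $x_0$, may be randomized, and may query all existing derivatives of $h$ at any point.

**Theorem 3.** *There is an absolute constant $K$ with the following properties. Fix an instance that satisfies Assumption 1.*

*(i) Suppose (b) holds at every $(u,\lambda)$, and fix $j\ge0$. Consider an algorithm that, with probability at least $2/3$, returns a point of gap at most $D_j$ or a point within $r_j/16$ of a global minimizer at $\Lambda$. Suppose it does so for every $h$ that satisfies Assumptions 1–3 with parameters $(KL,\sigma/K,\delta)$. Then its expected number of queries on the fixed instance is at least $\frac23w(\Lambda,j)-1$.*

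*(ii) Suppose Assumption 3 holds and $0<\varepsilon\le\sqrt{\Delta/(32L)}$. Consider an algorithm that, with probability at least $2/3$, returns a point within $\varepsilon$ of a global minimizer at $\Lambda$. Suppose it does so for every $h$ that satisfies Assumptions 1 and 3 with constants $KL$ and $K\Delta$. Then its expected number of queries on the fixed instance is at least $\frac23\,2^n-1$.*

Admissible curves never decrease $\lambda$, so part (i) also applies with any $\lambda_i$ as the target. Thus a solver of this kind that handles all targets up to $\Lambda$ and all scales up to $J$ needs $\frac23W-1$ queries for one of them.

## 5 Examples

### 5.1 A Jump That a Single Iterate Misses

Let $0<a<1$ and $\psi(t)=(t^2-a^2)^2$ on $[-2,2]$. Extend $\psi$ as a $C^2$ function with constant second derivative outside this interval. Take $y=0$, write $x=(x_1,x')$, and let $h(x)=\psi(x_1-1)-x_1^2+\|x'\|^2$. Then

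$$\mathcal L(x;\lambda)=(1-\lambda)x_1^2+\lambda\psi(x_1-1)+(1+\lambda)\|x'\|^2.$$

For $\lambda<1$ the minimizer lies in $\{x_1\le1-a\}$. For $1<\lambda<1+4a^2$ it lies in $\{x_1\ge1+a\}$. In each case it is unique, by strict convexity on that half-space. At $\lambda=1$ there are two minimizers, at distance $2a$.

If $\Lambda$ is slightly above $1$, the left branch consists of nondegenerate local minimizers on all of $[0,\Lambda]$. A single-iterate cascade with a fine schedule follows this branch and ends in the wrong well.

Take $\rho=96$, $\sigma=160^2$, $\delta=c/(\rho\sigma)$ and $a\le\delta/4$. Remark 1 gives Assumptions 2 and 3. Points of gap at most $D_j$ have $\|x'\|\le r_j/16$, so the widths are bounded by one-dimensional packing numbers. Algorithm 2 finds the correct well with a number of calls bounded independently of $n$.

### 5.2 Sharpness of the Exponent

Let $x^\circ=0$ and $\sigma\ge1$. Let $\varphi$ be even, with $\varphi(0)=0$. Let $\varphi''$ equal $1/\sigma$ on $[-2s,2s]$, equal $4$ outside $[-3s,3s]$, and interpolate linearly in between. Put $\Lambda h(x)=\sum_i(\varphi(x_i)-x_i^2)$ and $\delta=cs/(4\sigma)$.

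Every loss is strictly convex, has a $4$-Lipschitz gradient, and satisfies (b) everywhere. Moreover,

$$\mathcal L(x;\lambda)-\mathcal L(0;\lambda)\ge\tfrac12\|x\|^2-9s^2n-2\langle y,x\rangle .$$

So $B$ can be an absolute constant when $\|y\|\le2s\sqrt n$.

With probability $1-e^{-\Omega(n/\sigma)}$, there are $k\ge n/(4\sigma)$ coordinates with $|y_i|\le s/(2\sigma)$. In these coordinates $\hat x_i=2\sigma y_i\in[-s,s]$. The $k$-dimensional ball of radius $\delta$ that they span around $\hat x$ has gap at most $D/2$, so $w(\Lambda,0)\ge40^k$. Hence the order $n/\sigma$ of the exponent in Theorem 2 cannot be improved, either for the width or for the algorithms covered by Theorem 3(i).

## 6 Conclusion

Cascade optimization can pass through degenerate minimizers and over low barriers if it branches along flat directions. On smooth instances the width determines the cost of branching up to a polynomial, and Gaussian noise gives an explicit bound on the width.

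The upper bound is quadratic in $W$ and the lower bound is linear; we have not closed this gap. The algorithm needs the parameters $L,\sigma,\delta$ and a valid $N$. The constants were chosen for short proofs and are far from practical.

## A Omitted Proofs

When $\lambda$ is fixed, we omit it from $\mathcal L$, $\gamma$ and $v$. We use the following volume bound: a $k$-dimensional ball of radius $t'$ contains at least $(t'/t)^k$ points that are $t$-separated. It holds because the balls of radius $t$ around a maximal separated set cover the ball.

### A.1 Two Local Estimates

**Lemma 1.** *Suppose $\|x-\bar x\|\le\bar\sigma\|\nabla\mathcal L(x)\|$ on $B(u,10r)$. Then every $x\in B(u,9r)$ satisfies*

$$\gamma(x)\ge\frac{\min\{\|x-\bar x\|,r\}^2}{4\bar\sigma}.$$

*Proof.* We use the penalty argument of Ekeland (1974). Put $t=\frac12\min\{\|x-\bar x\|,r\}$, and suppose $\gamma(x)<t^2/\bar\sigma$. Choose $\alpha$ with $\gamma(x)/t<\alpha<t/\bar\sigma$, and let $x'$ minimize $\mathcal L(\cdot)+\alpha\|\cdot-x\|$.

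Then $\|x'-x\|\le\gamma(x)/\alpha<t$ and $\|\nabla\mathcal L(x')\|\le\alpha$. The hypothesis gives $\|x'-\bar x\|\le\bar\sigma\alpha<t$. Hence $\|x-\bar x\|<2t$, a contradiction. ∎

**Lemma 2.** *Suppose (b) holds at $(u,\lambda)$. Let $\|x-u\|\le\delta$ and $\gamma(u),\gamma(x)\le a$. Then $\gamma\le2a+3c\|x-u\|^2/\sigma$ on the segment from $u$ to $x$.*

*Proof.* Put $\omega=c\|x-u\|^2/\sigma$ and $p(t)=m(u+t(x-u))-v$, where $m$ is the quadratic Taylor polynomial at $u$. By (b), we have $|p(t)-\gamma(u+t(x-u))|\le\omega$ for $|t|\le1$. Therefore $p(0),p(1)\le a+\omega$ and $p(-1)\ge-\omega$. For $t\in[0,1]$, Lagrange interpolation gives

$$p(t)=(1-t^2)p(0)+\tfrac{t(1+t)}2p(1)-\tfrac{t(1-t)}2p(-1)\le\tfrac98(a+\omega)+\tfrac18\omega .$$

Adding $\omega$ proves the claim. ∎

### A.2 Proof of Remark 1

We first check the standing requirements for denoising. By (H1), $\nabla h$ is Lipschitz, say with constant $M>0$. For every $x$,

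$$1=\int e^{-h}\ge e^{-h(x)}\int e^{-\langle\nabla h(x),z\rangle-M\|z\|^2/2}\,dz\ge e^{-h(x)}(2\pi/M)^{n/2}.$$

So $h$ is bounded below, and the losses are coercive.

(i) Let $x'$ be a global minimizer at $\lambda'$. Since $v(\lambda')\ge v(\lambda)+(\lambda'-\lambda)h(x')$,

$$\gamma(x,\lambda')-\gamma(x,\lambda)\le(\lambda'-\lambda)\big(h(x)-h(x')\big).\tag{5}$$

Both $\mathcal L(\cdot;0)$ and $\mathcal L(\cdot;\Lambda)$ have a global minimizer in $B(x_0,R)$, so each varies by at most $2LR^2$ on that ball. Their difference $\Lambda h$ varies by at most $4LR^2$. Now (3) follows from (5).

(ii) The path $\hat x(\lambda)$ gives Assumption 3. Apply Lemma 1 with $u=\bar x=\hat x(\lambda)$ and $\bar\sigma=\sigma_0$. Since $4\sigma_0D_j=0.004\,r_j^2$, every point of $B(\hat x(\lambda),9r)$ with gap at most $D_j$ is within $r_j/8$ of $\hat x(\lambda)$.

Along an admissible curve with gap at most $D$, the distance $\|x(t)-\hat x(\lambda(t))\|$ is continuous, starts at zero, and avoids $(r/8,9r]$. It therefore stays at most $r/8$. This proves (a) on $\mathcal V(D)$ and shows that every width is one.

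For $\lambda\ne\lambda'$ we have $\nabla\mathcal L(\hat x(\lambda');\lambda)=(\lambda-\lambda')\nabla h(\hat x(\lambda'))$. By (H1) and (H3), it follows that $\|\nabla h(\hat x(\lambda'))\|\le LC$. If $N\ge2C\Lambda/r$, the point $x$ in (3) is within $r$ of $\hat x(\lambda')$. The gradient of $\Lambda h$ is $2L$-Lipschitz, so the right side of (5) is at most $(LC\Lambda r+Lr^2)/N$. Thus $N\ge10^6\kappa(1+C\Lambda/r)$ suffices.

(iii) For $\delta\le1$, all the balls in Assumption 2 lie in one compact set. The Hessians of $g$ and $h$ are uniformly continuous on it. The Lipschitz case is immediate.

(iv) Call $\lambda$ *good* if every global minimizer $x$ at $\lambda$ has $(x,\lambda)\in\mathcal V(\Delta)$. By Lemma 2 with $a=0$, it is enough that one of them does. In particular, $0$ is good.

By coercivity and continuity, minimizers at $\lambda'$ approach the set of minimizers at $\lambda$ as $\lambda'\to\lambda$. So for $\lambda'$ near $\lambda$, each minimizer at $\lambda'$ is joined to a minimizer at $\lambda$ by a segment in $\mathbb R^n\times[0,\Lambda]$ with gap at most $\Delta$. Goodness therefore passes from nearby $\lambda'<\lambda$ to $\lambda$, and from $\lambda$ to nearby $\lambda'>\lambda$. Applying this at the supremum of the initial interval of good weights shows that $\Lambda$ is good. ∎

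### A.3 Proof of Theorem 1

We first analyze one local search.

**Lemma 3.** *Let Assumptions 1 and 2 hold, with $(u,\lambda)\in\mathcal V(D)$ and $\gamma(u)\le16\Delta_j$. The output of $\operatorname{Search}(u,\lambda,j)$ has the following properties.*

*(i) For each $x\in B(u,r_j)$ with $\gamma(x)\le2\Delta_j$, it contains a point $q$ with $\|q-x\|\le r_j/4$ and $\gamma(q)\le\gamma(x)+2\Delta_j$.*

*(ii) Each of its points $q$ with $\gamma(q)\le16\Delta_j$ satisfies $(q,\lambda)\in\mathcal V(D)$.*

*(iii) It has at most $w(\lambda,j)$ points.*

*Proof.* Alternatives (a) and (b) persist when $\delta$ is replaced by $\delta_j$. We work at scale $j$ and drop the subscript. Every curve constructed below starts at $u$ and has gap at most $D_j$, so it stays in the original valley.

*Step 1: under (a), the search takes the descent branch.* Lemma 1 gives $\|u-\bar x\|\le r/8$. A second application gives

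$$\gamma(u+r\nu)\ge\frac{(7r/8)^2}{4\sigma}>1.9\,\mu r^2>\gamma(u)+\mu r^2 .$$

So the test in line 2 succeeds.

*Step 2: the descent branch.* We claim that for some $\bar x$,

$$\|x-\bar x\|\le20\sigma\|\nabla\mathcal L(x)\|\qquad\text{on }B(u,\delta).\tag{6}$$

This is clear under (a). Under (b) we have $|m-\mathcal L|\le\Delta$ on $B(u,\delta)$. The successful test and the bound $\mathcal L(u-r\nu)\ge\mathcal L(u)-16\Delta$ give

$$r^2\nu^\top H\nu=m(u+r\nu)+m(u-r\nu)-2m(u)\ge\mu r^2-18\Delta .$$

Since $c/\sigma=10^{-7}\mu$, the Hessian is at least $(\mu/2)I$ throughout the ball. Let $\bar x$ minimize $\mathcal L$ over the ball. For $x$ in the ball, $\langle\nabla\mathcal L(\bar x),x-\bar x\rangle\ge0$, and hence $\frac\mu2\|x-\bar x\|^2\le\langle\nabla\mathcal L(x),x-\bar x\rangle$. This proves (6).

By (6) and Lemma 1, every point of $B(u,9r)$ with gap at most $16\Delta$ is within $r/8$ of $\bar x$, because $80\sigma\cdot16\Delta<r^2/64$.

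Start gradient descent at any $x\in B(u,r)$ with $\gamma(x)\le16\Delta$. Each step lowers the loss by at least $\|\nabla\mathcal L\|^2/(2L)$, so its length is at most $\sqrt{32\Delta/L}\le r$. By induction, all iterates are within $r/8$ of $\bar x$ and within $r/4$ of $u$. Their gradients tend to zero, so by (6) they converge to $\bar x$. Consequently $\nabla\mathcal L(\bar x)=0$ and $\mathcal L(\bar x)\le\mathcal L(x)$.

Now consider the run from $u$, with $T=\lceil3200\kappa^2\rceil$ steps. One of the first $T$ iterates has squared gradient norm at most $32L\Delta/T$. By smoothness, (6) and monotonicity of the loss, the output $q$ satisfies

$$\mathcal L(q)-\mathcal L(\bar x)\le\frac L2(20\sigma)^2\,\frac{32L\Delta}{T}\le2\Delta .$$

Both $q$ and the point $x$ in (i) are within $r/8$ of $\bar x$, so (i) follows. The loss along the polygonal path of the iterates never exceeds $\mathcal L(u)$, which gives (ii). Only one point is returned, which gives (iii).

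*Step 3: the grid branch.* By Step 1, alternative (b) holds, so $|m-\mathcal L|\le\Delta$ on $B(u,\delta)$. For $x$ as in (i), write $x-u=d_0+d_1$ with $d_0\in E$ and $d_1\perp E$. Both subspaces are invariant under $H$, so

$$\tfrac\mu4\|d_1\|^2\le\tfrac14d_1^\top Hd_1=m(u)+m(x)-m(u+\tfrac12d_1)-m(x-\tfrac12d_1)\le22\Delta .$$

The last inequality uses that all four points lie in $B(u,r)$ and that gaps are nonnegative. Hence $\|d_1\|\le r/16$.

Some $z\in Z$ is within $r/16$ of $d_0$, so $x\in B(u+z,r/8)$. The corresponding output $q$ satisfies $\|q-x\|\le r/4$ and $m(q)\le m(x)$. This proves (i). For (ii), Lemma 2 bounds the gap on the segment from $u$ to $q$ by $35\Delta\le D$.

For (iii), the lattice cubes centered at points of $Z$ lie in a ball of radius $9r/8$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so

$$|Z|\le(9\sqrt{2\pi e})^k\le40^k .$$

For $z\in E$ with $\|z\|\le\delta$, the identity $m(u+z)=2m(u)-m(u-z)+z^\top Hz$ gives

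$$\gamma(u+z)\le34\Delta+\mu\delta^2\le D .$$

This $k$-dimensional ball of radius $10r$ is connected and contains $u$, so it lies in the set defining $w(\lambda,j)$. The volume bound gives $w(\lambda,j)\ge40^k\ge|Z|$. ∎

*Proof of Theorem 1.* Fix an admissible curve $(x(t),\lambda(t))$, $t\in[0,1]$, that ends at $(\hat x,\Lambda)$ and has gap at most $\Delta$. Choose $0=t_0<\dots<t_N=1$ with $\lambda(t_i)=\lambda_i$. The set $\Gamma_i=x([t_{i-1},t_i])$ is connected, and (3) gives $\gamma(\cdot,\lambda_i)\le2\Delta$ on it.

*The cascade.* We prove by induction that

$$\operatorname{dist}(x(t_i),P_i)\le r/2,\qquad\text{and}\qquad(u,\lambda_i)\in\mathcal V(D),\ \ \gamma(u,\lambda_i)\le8\Delta\ \text{ for all }u\in P_i.\tag{7}$$

This holds for $i=0$. Assume it for $i-1$. By (3), each $u\in P_{i-1}$ has gap at most $9\Delta$ throughout $[\lambda_{i-1},\lambda_i]$. Thus $(u,\lambda_i)\in\mathcal V(D)$, and Lemma 3 applies to the initial searches.

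Lemma 3(i), applied to $x(t_{i-1})$, gives an initial candidate of gap at most $4\Delta$. Therefore

$$v(\lambda_i)+4\Delta\le\theta\le v(\lambda_i)+8\Delta .$$

Every inserted point has gap at most $8\Delta$. By Lemma 3(ii) and induction over the insertions, it lies in the valley, and Lemma 3 applies to its own search. The set $P_i$ is $r/4$-separated, so the loop ends after at most $w(\lambda_i,0)$ insertions.

Suppose that $x\in\Gamma_i$ is within $r$ of $P_{i-1}\cup P_i$ when the loop ends. By Lemma 3(i), some candidate within $r/4$ of $x$ has gap at most $4\Delta$, and hence loss at most $\theta$. Since the loop has ended, this candidate is within $r/4$ of $P_i$. Thus $\operatorname{dist}(x,P_i)\le r/2$.

It follows that the closed set $\{x\in\Gamma_i:\operatorname{dist}(x,P_i)\le r/2\}$ contains $x(t_{i-1})$ and is also open in $\Gamma_i$. By connectedness it equals $\Gamma_i$. This proves (7).

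*The refinement.* By (7), part (i) holds for $Q_0$, and $Q_0\times\{\Lambda\}\subset\mathcal V(D)$. Assume both statements for $Q_j$.

Lemma 3(i), applied to $\hat x$, gives a candidate within $r_j/4$ of $\hat x$ with gap at most $2\Delta_j$. This candidate is not discarded, so maximality gives $\operatorname{dist}(\hat x,Q_{j+1})\le r_j/2=r_{j+1}$. All retained points have gap at most $4\Delta_j=16\Delta_{j+1}$, and they lie in the valley by Lemma 3(ii). This proves (i). It also shows that $|Q_{j+1}|\le w(\Lambda,j)$.

Every point of $Q_j$ is within $r_j+\operatorname{diam}Q_j$ of $\hat x$, so the stopping rule is correct. If the minimizer is unique, compactness shows that the diameter of $\{x:\gamma(x,\Lambda)\le a\}$ tends to zero with $a$. The algorithm then halts, which proves (ii).

Finally, there are at most $(2N+J)W$ searches. By Lemma 3(iii), each needs $O(\kappa^2+W)$ oracle calls, including the evaluation of its candidates. This proves (iii). ∎

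### A.4 Proof of Theorem 2

The following isolation inequality needs no smoothness.

**Lemma 4.** *Let $y\sim\mathcal N(x^\circ,s^2I_n)$, and let $\varphi$ be continuous on $\mathcal B=B(x^\circ,bs\sqrt n)$. Let $A(y)$ be the set of $z\in\mathcal B$ at which $\|y-z\|^2+\varphi(z)$ is within $a>0$ of its minimum over $\mathcal B$. For $t>0$ put $\beta=8ab/t^2$. Then, for every integer $M\ge2$,*

$$\Pr\big[\|y-x^\circ\|\le2s\sqrt n,\ \operatorname{pack}(A(y),t)\ge M\big]\le4M^{-1/2}e^{(3\beta+\beta^2)n},\tag{8}$$

$$\Pr[\operatorname{diam}A(y)\ge t]\le\beta n.\tag{9}$$

*Proof.* After translating and scaling, assume $x^\circ=0$ and $s=1$. Define

$$\Phi(y)=\max_{z\in\mathcal B}\Big\{\langle y,z\rangle-\tfrac12\big(\|z\|^2+\varphi(z)\big)\Big\}.$$

This function is convex and $b\sqrt n$-Lipschitz. For $z\in A(y)$ and every $y'$,

$$\Phi(y')\ge\Phi(y)+\langle z,y'-y\rangle-a/2.\tag{10}$$

*Proof of (8).* We may assume $t\le2b\sqrt n$ and $\ln M\ge\beta n$, since otherwise the claim is trivial. Let $\mathcal E$ be the set of $y$ with $\|y\|\le2\sqrt n$ for which $A(y)$ contains $M$ points at pairwise distances at least $t$. Suppose its probability $p$ is positive. Choose such points $z_1(y),\dots,z_M(y)$ measurably, for example as the lexicographically least tuple in the compact set of valid tuples.

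Let $Y$ be a standard Gaussian vector conditioned on $\mathcal E$. Independently, let $I$ be uniform on $\{1,\dots,M\}$ and let $\xi$ be standard Gaussian. Put

$$\tau=\frac{8a}{t^2},\qquad\alpha^2=\frac{\tau^2t^2}{8\ln M},\qquad X=z_I(Y),\qquad V=Y+\tau X+\alpha\xi .$$

Write $\mathsf S$ for differential entropy. We estimate the terms of the identity

$$\mathsf S(V)-\mathsf S(Y)=\mathsf S(V\mid Y)-\mathsf S(Y\mid V),\tag{11}$$

all of which are finite.

First, given $Y$, the law of $V$ is a uniform mixture of Gaussian densities $p_1,\dots,p_M$, each with covariance $\alpha^2I_n$. Their means are at least $\tau t$ apart. Hence $\int\sqrt{p_ip_k}\le e^{-\tau^2t^2/(8\alpha^2)}=1/M$ for $i\ne k$. We bound the entropy by these overlaps, in the manner of Kolchinsky and Tracey (2017). Jensen's inequality gives

$$\mathbb E\ln\sum_k\frac{p_k(V)}{p_I(V)}\le2\,\mathbb E\ln\sum_k\sqrt{\frac{p_k(V)}{p_I(V)}}\le2\ln2 .$$

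Therefore

$$\mathsf S(V\mid Y)=\mathsf S(\alpha\xi)+\ln M-\mathbb E\ln\sum_k\frac{p_k(V)}{p_I(V)}\ge\mathsf S(\alpha\xi)+\ln M-\ln4.\tag{12}$$

Second, $Y$ can be predicted from $V$. Let $Y'$ minimize $\tau\Phi(\cdot)+\frac12\|\cdot-V\|^2$. Then $V=Y'+\tau X'$ for a subgradient $X'\in\partial\Phi(Y')$. Adding the subgradient inequality to (10) gives $\langle Y-Y',X-X'\rangle\ge-a/2$. Hence

$$\alpha^2\|\xi\|^2=\|(Y-Y')+\tau(X-X')\|^2\ge\|Y-Y'\|^2-\tau a .$$

Entropy is at most cross-entropy. Comparing the conditional law of $Y$ with $\mathcal N(Y',\alpha^2I_n)$ gives

$$\mathsf S(Y\mid V)\le\mathsf S(\alpha\xi)+\frac{\tau a}{2\alpha^2}=\mathsf S(\alpha\xi)+\tfrac12\ln M.\tag{13}$$

Third, we have

$$\mathsf S(Y)=\ln p+\tfrac n2\ln2\pi+\tfrac12\mathbb E\|Y\|^2,\qquad\mathsf S(V)\le\tfrac n2\ln2\pi+\tfrac12\mathbb E\|V\|^2 .$$

Since $\|Y\|\le2\sqrt n$, $\|X\|\le b\sqrt n$ and $\tau b=\beta$, it follows that

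$$\mathsf S(V)-\mathsf S(Y)\le\ln\frac1p+2\beta n+\frac{\beta^2n}2+\frac{\alpha^2n}2.\tag{14}$$

Our initial assumptions give $\alpha^2n/2\le\beta^2n^2/(4\ln M)\le\beta n/4$. Combining (11)–(14) yields

$$\tfrac12\ln M-\ln4\le\ln(1/p)+(3\beta+\beta^2)n,$$

which proves (8).

*Proof of (9).* Now put $\alpha=\sqrt{2\pi}\,a/t$ and $U(y)=\mathbb E_\xi\Phi(y+\alpha\xi)-\Phi(y)$. Convexity gives $U\ge0$. If $z,z'\in A(y)$ are at least $t$ apart, then (10) gives

$$U(y)\ge\alpha\,\mathbb E\max\{\langle z,\xi\rangle,\langle z',\xi\rangle\}-\frac a2=\frac{\alpha\|z-z'\|}{\sqrt{2\pi}}-\frac a2\ge\frac a2 .$$

On the other hand,

$$\mathbb EU(y)=\mathbb E\big[\Phi(\sqrt{1+\alpha^2}\,y)-\Phi(y)\big]\le bn\alpha^2/2 .$$

Markov's inequality bounds the probability in (9) by $bn\alpha^2/a=2\pi abn/t^2\le\beta n$. ∎

*Proof of Theorem 2.* Gaussian concentration gives $\|e\|\le2s\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, if $R$ is confining, the ball $\mathcal B$ with $b=3B$ contains all points of gap at most $D$. In particular it contains all global minimizers. So Lemma 4, with $\varphi=\lambda h$, controls the sets in (2).

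Let $J\ge0$ be the least integer with $4^{-J}n\delta^2/\varepsilon^2\le\eta/2$. Then $r_J\le\varepsilon/2$. Apply (9) at $\Lambda$, with $a=16\Delta_J$ and $t=\varepsilon/2$. The failure probability is at most

$$1536\,Bn\Delta_J/\varepsilon^2\le4^{-J}n\delta^2/\varepsilon^2\le\eta/2 .$$

Outside this event, Theorem 1 shows that the algorithm halts by round $J$ with a correct output.

Next apply (8) to each of the $N+J+1$ widths in $W$, with $a=D_j$ and $t=r_j/4$. In every case $\beta=38400B/\sigma$. Since $B\le\sigma$, we have $3\beta+\beta^2=O(B/\sigma)$. Take

$$M=\Big\lceil\big(8(N+J+1)/\eta\big)^2e^{2(3\beta+\beta^2)n}\Big\rceil .$$

By a union bound, $W\le M-1$ outside a further event of probability at most $\eta/2$. ∎

### A.5 Proof of Theorem 3

Both parts use one construction. Let $S$ be a $t$-separated set of points with gap at most $a$ at $\Lambda$. Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$ and with Hessian bounded by an absolute constant. For $z\in S$ define

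$$h_z(x)=h(x)-\frac{3a}{\Lambda}\,\chi\Big(\frac{4(x-z)}t\Big).$$

For each $\lambda$, the perturbation of the loss has Hessian norm $O(a/t^2)$ and increases gaps by at most $3a$.

At $\Lambda$, the new optimal value is at most $v(\Lambda)-2a$. Points outside $B(z,t/4)$ therefore have new gap at least $2a$. In particular, every new global minimizer $x'$ lies in $B(z,t/4)$. The perturbation is deepest at $z$, so the old gap of $x'$ is at most that of $z$, and hence at most $a$.

Suppose that, for each $z\in S$, an algorithm run on $h_z$ outputs a point of $B(z,t/2)$ with probability at least $2/3$. With the same random seed, its runs on $h$ and $h_z$ agree until it queries that ball. So on $h$, with probability at least $2/3$, a query or the output lies in $B(z,t/2)$. These balls are disjoint. Summing over $z$ gives

$$\mathbb E[\text{number of queries on }h]+1\ge\tfrac23|S|.\tag{15}$$

(i) Take $a=D_j$ and $t=r_j/4$, and let $S$ attain $w(\Lambda,j)$. The perturbation has Hessian norm $O(1/\sigma)$. For a large absolute $K$, Assumptions 1 and 2 therefore hold for $h_z$ with parameters $(KL,\sigma/K,\delta)$.

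Follow an admissible curve of old gap at most $D$ to $(z,\Lambda)$, and then the segment to $(x',\Lambda)$. By Lemma 2, the old gap on this curve is at most $3D$. The new gap is at most $6D\le K\Delta$, so Assumption 3 holds too. Either kind of correct output lies in $B(z,t/2)$, and (15) applies.

(ii) Take $t=4\varepsilon$ and $a=2Lt^2\le\Delta$. By smoothness, $B(\hat x,2t)$ has gap at most $a$. By the volume bound it contains a $t$-separated set $S$ with $|S|\ge2^n$. The perturbation has Hessian norm $O(L)$, which gives Assumption 1 with constant $KL$.

Follow the curve from Assumption 3 to $(\hat x,\Lambda)$, and then the segment to $(x',\Lambda)$. This segment lies in $B(\hat x,3t)$, where the old gap is at most $3a$. The new gap on the whole curve is thus at most $6\Delta\le K\Delta$. A correct output lies in $B(z,t/2)$, and (15) completes the proof. ∎
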